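# Encoding Metric Spaces at the Rate of their Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

If data is distributed according to a measure $\mu$, then about $\log(1/\mu(B(x,r)))$ bits are needed just to name a typical point $x$ up to error $r$. We show that names of nearly this length can also reveal the distances. For every $\delta>0$, the points of a compact subset of Hilbert space or $L_1$ of diameter at most 1 can be written as bit streams with the following property. A prefix of at most $(1+\delta)\log(1/\mu(B(x,r)))+\delta\log(1/r)$ bits per point determines every distance above $r$ up to a factor $O_\delta(1)$. The decoder reads only two prefixes and knows neither the space nor the measure. For spaces of doubling dimension at most $k$ the same holds with factor $O_\delta(k)$.

Consequently, the optimal number of bits per scale at bounded distortion is, for these spaces, exactly the upper Minkowski dimension. Also, every $n$-point metric of polynomial aspect ratio has distance labels of $(1+\delta)\log n+O_\delta(1)$ bits with stretch $O_\delta(\log n)$. Both the leading constant 1 and the order of the stretch are optimal. The labels of Thorup and Zwick use $O(\log^2 n)$ bits at this stretch.

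## 1 Introduction

Coordinates do two jobs. They identify a point, and they let us compute the distance between two points by a rule that does not depend on the data. In the cube $[0,1]^s$ the second job costs nothing extra. About $s\log(1/r)$ binary digits are needed to locate a point up to error $r$, and the same digits give its distances. This paper asks whether that remains true when the data is $s$-dimensional only in an intrinsic sense.

Metric embedding approaches the question by looking for coordinates in a normed space. Bourgain [7] embedded every $n$-point metric in Euclidean space with distortion $O(\log n)$. The usual measure of intrinsic dimension is the *doubling dimension* $\dim(X)$, the least $k$ such that each ball is covered by $2^k$ balls of half its radius. Assouad [6] embedded snowflakes of doubling metrics with bounded distortion in bounded dimension. Without the snowflake this is impossible [22], and according to a recent preprint it fails even for doubling subsets of Hilbert space [20].

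Abraham, Bartal and Neiman [2], whose work is our starting point, proved that dimension $O(\dim(X)/\theta)$ suffices for distortion $O(\log^{1+\theta}n)$. Their motivation was the succinct representation of intrinsically low dimensional data, and they obtained distance labels of $\tilde O(\dim(X))$ numbers per point.

When succinctness is measured in bits, a gap remains. Naming $n$ points takes $\log n$ bits, and at polynomial aspect ratio each number in such a label is already of that order.

- For general metrics, the labels of Thorup and Zwick [24] have $O(\log^2 n)$ bits at stretch $O(\log n)$. The shorter labels of [10] have much larger stretch.
- For Euclidean metrics, sketching every scale [17] gives $O(\log^2 n)$ bits at constant stretch. Indyk and Wagner [15] achieve $O(\log n)$ bits per point in a centralized sketch, and Alon and Klartag [4] do so for additive error.
- Labels of $O(\log n)$ bits and constant stretch are known for trees [11], and follow from [6] when the doubling dimension is bounded. See [14] for stretch close to 1 in doubling metrics.
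- In information theory, compression for similarity queries has been studied for a single threshold, with a probability of error [3].

We show that an arbitrarily small relative overhead above the cost of naming is enough. This holds at every point and at every resolution at once.

**1.1 Our results** A *decoder* is a function $\mathsf{Dec}$ from pairs of binary strings to real numbers. It must be fixed before the space is given, since otherwise it could hold a table of all distances.

DEFINITION 1.1. (PROGRESSIVE CODE) *Let $(X,d)$ have diameter at most 1. A* progressive code *assigns a binary string $f_r(x)$ to each $x\in X$ and $r\in(0,1]$, so that $f_r(x)$ is a prefix of $f_{r'}(x)$ whenever $r'<r$. It has* distortion *$D$ under $\mathsf{Dec}$ if for all $x,y,r$,*
$$d(x,y)\le \mathsf{Dec}(f_r(x),f_r(y))\le D\cdot\max\{d(x,y),r\}.$$

Our main result is a source coding theorem for metric spaces.

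THEOREM 1.1. *For every $\delta\in(0,1/2]$ there is $D_\delta=2^{O(\delta^{-4}\log(1/\delta))}$ with the following property. Let $X$ be a compact metric space of diameter at most 1, and let $\mu$ be a Borel probability measure on $X$ with full support. In each case below, $X$ has a progressive code such that for all $x$ and $r$,*
$$|f_r(x)|\le(1+\delta)\log\frac1{\mu(B(x,r))}+\delta\log\frac1r. \tag{1}$$

*(a) If $X$ is a subset of Hilbert space or of $L_1$, the distortion is $D_\delta$, under a decoder that depends only on $\delta$.*

*(b) If $\dim(X)\le k$, where $k\ge1$, the distortion is $D_\delta k$, under a decoder that depends only on $\delta$ and $k$.*

Part (a) assumes nothing about dimension or regularity. The main term of (1) is essentially the length of a Shannon code [23] for locating $x$, and it is necessary even for that task alone (Proposition 4.1). The code is not an embedding into a normed space, and we do not claim that the decoder satisfies the triangle inequality.

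Let $N(r)$ be the least number of balls of radius $r$ that cover $X$. The *upper Minkowski dimension* of $X$ is $\limsup_{r\to0}\log N(r)/\log(1/r)$. The *rate* of a code is $\limsup_{r\to0}\sup_x|f_r(x)|/\log(1/r)$.

THEOREM 1.2. *Let $X$ be as in either part of Theorem 1.1, with upper Minkowski dimension $s<\infty$. For every $\epsilon>0$, $X$ has a progressive code of rate at most $s+\epsilon$ and finite distortion under one of the decoders of Theorem 1.1. No code of finite distortion, under any decoder, has rate below $s$.*

For finite spaces, a *distance labeling with stretch $D$* assigns one string to each point, so that the decoded value lies in $[d(x,y),D\cdot d(x,y)]$ for all $x,y$, including $x=y$. The labels are therefore distinct, and some label has at least $\log n-1$ bits.

THEOREM 1.3. *Let $\delta\in(0,1/2]$, and let $X$ have $n\ge2$ points and nonzero distances in $[1,\Phi]$. Each of the following is achieved by a distance labeling with labels of at most*
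$$\log n+\delta\log(n\Phi)+O_\delta(1)$$
*bits, whose decoder depends only on $\delta,n,\Phi$ and, in (b), on $k$.*

*(a) Stretch $O_\delta(1)$, if $X$ is a subset of Hilbert space or of $L_1$.*

*(b) Stretch $O_\delta(k)$, if $\dim(X)\le k$.*

*(c) Stretch $O_\delta(\log n)$, with average stretch $O_\delta(1)$ over the pairs, for arbitrary $X$.*

The constants are large, and exponential growth in $1/\delta$ cannot be avoided.

THEOREM 1.4. *(a) Fix $D\ge1$. For infinitely many $n$, every labeling scheme with stretch $D$ for $n$-point Euclidean metrics with nonzero distances in $[1,n^2]$ has a label of at least $\log n+\Omega(\log n/\log(2D))-1$ bits.*

*(b) Every labeling scheme for $n$-point metrics with nonzero distances in $[1,n]$ whose labels have at most $2\log n$ bits has stretch $\Omega(\log n)$.*

**1.2 Applications** Let $\delta$ tend to zero slowly in Theorem 1.3. Then the nodes of any connected network with edge lengths in $[1,n^{O(1)}]$ can be given addresses of $(1+o(1))\log n$ bits that determine distances within any prescribed factor $\omega(\log n)$. For Euclidean data of polynomial aspect ratio, any factor tending to infinity suffices. By Theorem 1.4, no bounded factor does.

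Theorem 1.3 also yields a single graph on $O_\delta(n^{1+\delta})$ vertices that contains, for every connected $n$-vertex graph $G$, an induced subgraph lying between $G$ and its power $G^{O_\delta(\log n)}$. Its vertices are the possible labels, and two are joined when their decoded distance, in both orders, is at most the stretch.

For a finite space as in Theorem 1.1 with aspect ratio $\Phi$, take $r=1/\Phi$ in (1). The expected length is then at most $(1+\delta)H(\mu)+\delta\log\Phi$, where $H$ is the Shannon entropy. Choosing $\mu$ according to a ranking of the points gives labels of prioritized length, in the sense of [9].

**1.3 Preliminaries** Logarithms are in base 2, and $B(x,r)$ is the closed ball in $X$. We use a standard form of hashing by signs of Gaussians [8].

CLAIM 1.2. *For every countable subset $Y$ of Hilbert space and every $r>0$ there is a random function $g:Y\to\{-1,1\}$, called a* hash of scale $r$, *with $\mathbb E g(x)=0$ and, for $x\ne y$,*
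$$\Pr[g(x)\ne g(y)]\le \frac{d(x,y)}r,\qquad 0\le\mathbb E[g(x)g(y)]\le\frac r{d(x,y)}.$$

*Proof.* The kernel $\kappa=e^{-d(x,y)^2/r^2}$ is positive semidefinite [21]. Let $g$ be the sign of a centered Gaussian process with this covariance. The first quantity is $\frac1\pi\arccos\kappa\le\sqrt{1-\kappa}$. The second is $\frac2\pi\arcsin\kappa\le\kappa$. ∎

## 2 Encoding Subsets of Hilbert Space

This section proves the case to which all the others reduce.

**Theorem 2.1.** *For every $\delta\in(0,1/2]$ there is a decoder with the following property. For every compact subset $X$ of Hilbert space of diameter at most 1, and every Borel probability measure $\mu$ on $X$ with full support, there is a progressive code that satisfies (1) and has distortion $2^{O(\delta^{-4}\log(1/\delta))}$.*

### 2.1 Proof Overview

**The main string.** Almost all of the code is one string of hash bits. The $t$-th bit of $x$ is tuned to the radius at which the ball around $x$ has measure $\theta^t$, where $\theta$ is slightly above $1/2$. Indexing by volume in this way comes from Bourgain's embedding and measured descent [7, 16]. Each bit nearly halves any set of measure much larger than $\theta^t$. So the string narrows down the possible neighbors of $x$ at almost the optimal speed.

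**Tests.** The main string does not rule out every far point. Making $n$ random strings distinct already takes $2\log n$ bits. At each scale we therefore add a *record* that separates the remaining candidates into near and far. Its length is governed by the logarithm of a local growth rate, as in [1, 2], and these logarithms telescope. We let an unlucky record be long and bound only the sum over the scales, so no Local Lemma is needed. All the records together cost a constant multiple of the right side of (1) with $\delta=1$.

**Quorums.** This is still too much, so most records must be dropped. A fixed choice of scales fails, because the growth around a point may be concentrated exactly there. Each point must choose for itself, yet any two points need common scales. We use grid quorums, an idea from distributed mutual exclusion [19]. Arrange $q^2$ consecutive scales in a square, and let each point keep one row and one column. Any two choices meet, and the cheapest costs at most a $2/q$ fraction of the total.

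Consecutive common scales may now be about $2q^2$ levels apart. The main string bridges this gap, and the key point is that the bound on the records has a constant independent of $q$.

### 2.2 A Tree of Nets and its Main Strings

Let $q\ge16$ be a power of two, to be chosen as $O(1/\delta)$. Set
$$\theta=\tfrac12+\tfrac1q,\qquad W=2q^2+1,\qquad \eta=q^{-2W},\qquad \sigma=\eta^{-2},\qquad \Delta_i=\sigma^{-i}\quad(i\in\mathbb Z).$$

For each $i\ge0$ build a net $N_i$ greedily. Among the points at distance at least $3\Delta_i$ from all those chosen so far, choose one that maximizes $\mu(B(\cdot,\Delta_i))$. The maximum exists by upper semicontinuity, and the process stops by compactness. Let $\pi_i(x)$ be the first chosen point at distance less than $3\Delta_i$ from $x$. Since $x$ was available when $\pi_i(x)$ was chosen,
$$\mu(B(\pi_i(x),\Delta_i))\ge\mu(B(x,\Delta_i)).$$

Regard $N_i$ as level $i$ of a tree in which the parent of $u\in N_{i+1}$ is $\pi_i(u)$. The root is the only point of $N_0$. Every descendant of $u\in N_i$ is within $4\Delta_i$ of $u$.

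DEFINITION 2.2. *The* weight *of a node $u\in N_i$ is $w(u)=\mu(B(u,\Delta_i))$. Its* length *is the integer $p(u)\ge0$ with*
$$\theta^{p(u)+1}<\mu(B(u,\Delta_{i-1}))\le\theta^{p(u)}.$$

The balls $B(u,\Delta_i)$, $u\in N_i$, are disjoint. All our bounds on numbers of nodes come from this fact.

CLAIM 2.3. *Let $u\in N_i$ and $v\in N_{i+1}$.*

1. *If $d(u,v)\le\Delta_{i-1}/2$ then $p(u)\le p(v)$. In particular, $p$ is nondecreasing along a branch.*
2. *If $u$ is the parent of $v$ then $w(u)\ge\mu(B(v,\Delta_i))>\theta^{p(v)+1}$.*
3. *$p(u)\le(1+4/q)\log(1/w(u))$.*

*Proof.* In (1), $B(v,\Delta_i)\subseteq B(u,\Delta_{i-1})$. Item (2) is the greedy property. For (3), use $w(u)\le\theta^{p(u)}$ and $\log(1/\theta)\ge1-3/q$. ∎

For $j\ge i$, the ancestor of $\pi_j(x)$ at level $i$ is within $4\Delta_i$ of $x$. By König's lemma we can therefore fix, for every $x\in X$, an infinite branch $x_0,x_1,\dots$ with $d(x,x_i)\le4\Delta_i$. Claim 2.3(2) gives
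$$w(x_i)\ge\mu(B(x,\Delta_{i+1})). \tag{2}$$

For an integer $t\ge1$ let
$$\rho_t(x)=\inf\{r\ge0:\mu(B(x,r))>\theta^t\}.$$
This function is 1-Lipschitz. If $u\in N_i$ and $t\le p(u)$, then $\rho_t(u)\ge\Delta_{i-1}$.

For every $t\ge1$ choose $\xi_t$ uniformly in $[0,1)$. For every $j\in\mathbb Z$ also choose a hash $g_{t,j}$ of scale $\eta2^j$ on the net points. All choices are independent.

DEFINITION 2.4. (MAIN STRING) *For a node $u$ and $1\le t\le p(u)$, let $\hat u$ be the ancestor of $u$ closest to the root with $p(\hat u)\ge t$, possibly $u$ itself. Put*
$$h_t(u)=g_{t,j}(\hat u),\qquad\text{where } j=\lfloor\log\rho_t(\hat u)+\xi_t\rfloor.$$
*The* main string *of $u$ is $h_1(u),\dots,h_{p(u)}(u)$.*

The main string of a node extends that of its parent. Different positions $t$ use independent randomness.

LEMMA 2.5. *Let $u,v\in N_i$ and $1\le t\le\min\{p(u),p(v)\}$.*

1. *If $d(u,v)\le9\Delta_i$ then $\Pr[h_t(u)\ne h_t(v)]\le100\eta$.*
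2. *If $d(u,v)\ge\rho_t(u)/2$ then $\mathbb E[h_t(u)h_t(v)]\le16\eta$.*

*Proof.* Write $\rho=\rho_t(u)$. If $\hat u$ has level $l$, then $d(u,\hat u)\le4\Delta_l\le4\rho_t(\hat u)/\sigma$. As $\rho_t$ is 1-Lipschitz, it follows that $d(u,\hat u)\le5\rho/\sigma$. Likewise $d(v,\hat v)\le5(\rho+d(u,v))/\sigma$. Let $j,j'$ be the indices used by $u,v$. We have $\rho/4\le2^j\le4\rho$.

In case (1), $d(u,v)\le9\rho/\sigma$. Hence $d(\hat u,\hat v)\le20\rho/\sigma$, and both $\rho_t(\hat u)$ and $\rho_t(\hat v)$ are at least $\rho/2$. Thus
$$\Pr[j\ne j']\le|\log\rho_t(\hat u)-\log\rho_t(\hat v)|\le60/\sigma.$$
Given any $\xi_t$ with $j=j'$, the bits differ with probability at most $(20\rho/\sigma)/(\eta\rho/4)=80\eta$.

In case (2), $d(\hat u,\hat v)\ge\rho/4$. Given $\xi_t$, the correlation is zero if $j\ne j'$. Otherwise it is at most $4\eta\rho/(\rho/4)=16\eta$. ∎

### 2.3 The Encoding

Fix a branch $x_0,x_1,\dots$. Write $p_j=p(x_j)$, and set $p_j=0$ for $j<0$. For $i\ge1$ define a window of positions and a weight threshold:
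$$I_i=\{t:p_{i-W}<t\le p_{i-1}\},\qquad \beta_i=\theta^{p_{i+2}+1}.$$
Each position lies in at most $W$ windows. The *eligible* nodes are
$$V_i=\{v\in N_i:\ p(v)\ge p_{i-1},\ \ w(v)\ge\beta_i,\ \ d(v,x_i)\le\Delta_{i-W}\}.$$
By Claim 2.3, $x_i\in V_i$. Call $v\in V_i$ *near* if $d(v,x_i)\le9\Delta_i$, and *far* if $d(v,x_i)\ge\Delta_{i-1}/2$. None of these objects is random.

For $v\in V_i$, let $e_i(v)$ be the number of $t\in I_i$ with $h_t(v)\ne h_t(x_i)$. Define the *tolerance* and the set of *candidates* by
$$\tau_i=\max\{e_i(v):v\in V_i\text{ near}\},\qquad \mathcal C_i=\{v\in V_i:e_i(v)\le\tau_i\}.$$

For every level $i$ choose hashes $c_{i,1},c_{i,2},\dots$ of scale $\Delta_i/\eta$. They are shared by all branches, and are independent of each other and of all earlier choices. Their values at a node of $N_i$ are its *check bits*.

Let $\ell_i$ be the least $\ell\ge1$ such that, among the first $\ell$ check bits, $x_i$ differs

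- from every near candidate in at most $\ell/4$ places, and
- from every far candidate in more than $\ell/4$ places.

We show below that $\ell_i$ is almost surely finite.

The *record* $T_i$ consists of $\tau_i$ and $\ell_i$ in unary, followed by the first $\ell_i$ check bits of $x_i$. It has $\tau_i+2\ell_i+2$ bits. It depends on the branch only through the node $x_{i+2}$.

For $j\ge1$, *block* $j$ consists of the levels $(j-1)q^2+1,\dots,jq^2$, arranged in a $q\times q$ array. For $1\le a\le q$, *quorum* $a$ is the union of row $a$ and column $a$. Any two quorums intersect, and each level is in at most two quorums.

The $j$-th *packet* of $x$ contains:

1. the increments $p_i-p_{i-1}$, for those $1\le i\le jq^2+2$ not in earlier packets;
2. the bits of the main string of $x_{jq^2+2}$ not in earlier packets;
3. the index of a quorum of block $j$ whose records have the least total length;
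4. the records $T_i$ for the levels $i$ in that quorum.

An increment $b$ is written as $\lfloor b/q\rfloor$ in unary and $b\bmod q$ in binary, using at most $b/q+1+\log q$ bits. A sequence of packets can then be parsed given only $q$.

Put $R=\sigma^{q^2}$. Given $r$, let $J$ be the largest integer $J\ge0$ with $R^{-J-1}\ge r$, or $J=0$ if there is none. In either case $r>R^{-J-2}$. We define $f_r(x)$ to be the first $J$ packets of $x$. This code is progressive.

### 2.4 Distortion Analysis

Suppose the codes of $x$ and $y$ both contain a record for level $i$. Name the points so that $x$ has the smaller value of $\ell_i$, breaking a tie in favor of the decoder's first argument. Below, $I_i,\tau_i,\ell_i,V_i$ refer to the branch of $x$.

The *test at level $i$* accepts if all of the following hold:

- (T1) $p(y_i)\ge p(x_{i-1})$ and $p(y_{i+1})\le p(x_{i+2})$;
- (T2) the two main strings differ in at most $\tau_i$ positions of $I_i$;
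- (T3) the first $\ell_i$ check bits of $x_i$ and $y_i$ differ in at most $\ell_i/4$ places.

These conditions can be evaluated, in this order, from the two codes alone.

LEMMA 2.6. *The test at level $i$ accepts if $d(x,y)\le\Delta_{i+1}$. It rejects if $\Delta_{i-1}\le d(x,y)\le\Delta_{i-W+1}$.*

*Proof.* In both cases $d(x_i,y_i)\le d(x,y)+8\Delta_i\le\Delta_{i-W}$. If (T1) holds, Claim 2.3(2) gives $w(y_i)>\theta^{p(y_{i+1})+1}\ge\beta_i$. So (T1) implies $y_i\in V_i$.

Suppose $d(x,y)\le\Delta_{i+1}$. Claim 2.3(1), applied to the pairs $x_{i-1},y_i$ and $y_{i+1},x_{i+2}$, gives (T1). Also $d(x_i,y_i)\le9\Delta_i$, so $y_i$ is near. The definitions of $\tau_i$ and $\ell_i$ give (T2) and (T3).

In the second case, suppose (T1) and (T2) hold. Then $y_i$ is a candidate. It is far, since $d(x_i,y_i)\ge\Delta_{i-1}-8\Delta_i\ge\Delta_{i-1}/2$. So (T3) fails. ∎

The decoder goes through the blocks $j=1,\dots,J$. In each it runs the test at the first level common to the two quorums, and it stops at the first rejection. If $a$ tests have accepted, it outputs $R^{1-a}$.

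LEMMA 2.7. *The code has distortion $R^3$.*

*Proof.* We show by induction that $d(x,y)\le R^{1-j}$ if the first $j$ tests accept. This is trivial for $j=0$. Let the $j$-th test be at level $i$, so $(j-1)q^2<i\le jq^2$. The induction hypothesis gives
$$d(x,y)\le R^{2-j}\le\Delta_{i-2q^2}=\Delta_{i-W+1}.$$
By Lemma 2.6, acceptance implies $d(x,y)<\Delta_{i-1}\le R^{1-j}$. So the output is at least $d(x,y)$.

If $a<J$, then test $a+1$ rejected at some level $i\le(a+1)q^2$, and so $d(x,y)>\Delta_{i+1}\ge R^{-a-2}$. If $a=J$, then $r>R^{-a-2}$. In either case $R^{1-a}\le R^3\max\{d(x,y),r\}$. ∎

### 2.5 Length Analysis

The random choices affect only the length of the code. The following lemma controls it.

LEMMA 2.8. *There is a universal constant $C$, independent of $q$, such that with probability at least $1/4$ the following holds. For every $m\ge1$ and every node $z\in N_{m+2}$, the records along the path from the root to $z$ satisfy*
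$$\sum_{i=1}^m|T_i|\le C\Big(\log\frac1{w(z)}+m\log\sigma\Big).$$

We first deduce the theorem.

*Proof of Theorem 2.1.* Fix an outcome as in Lemma 2.8. If $J=0$ then $f_r(x)$ is empty. Otherwise let $m=Jq^2$, $z=x_{m+2}$ and $H=\log(1/w(z))$.

The main string has $p(z)\le(1+4/q)H$ bits. The increments and quorum indices take $p(z)/q+O(m\log q)$ bits. In each block, the cheapest quorum carries at most a $2/q$ fraction of the total length of the records. Since $\log\sigma\ge q\log q$, there is a universal $C'$ with
$$|f_r(x)|\le H+\frac{C'}q\,(H+m\log\sigma).$$

We have $\Delta_{m+3}\ge R^{-J-1}\ge r$. So $m\log\sigma\le\log(1/r)$, and (2) gives $H\le\log(1/\mu(B(x,r)))$. Taking $q=O(1/\delta)$ with $q\ge C'/\delta$ proves (1). The distortion is $R^3=2^{O(q^4\log q)}$. ∎

#### 2.5.1 Proof of Lemma 2.8

Fix $z\in N_{m+2}$, with ancestors $x_0,\dots,x_{m+2}=z$. Put
$$P=p(z),\qquad K=\log(1/w(z))+m+2.$$
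By Claim 2.3(3), $P\le2K$. All sums over $i$ run from 1 to $m$, and all the windows $I_i$ lie in $\{1,\dots,P\}$. We bound in turn the tolerances, the numbers of candidates and the numbers of check bits.

CLAIM 2.9. *With probability at least $1-2^{-K}$, we have $\sum_i\tau_i\log q\le3P+m+K$.*

*Proof.* The balls $B(v,\Delta_i)$ around the near nodes of $V_i$ are disjoint, have measure at least $\beta_i$, and lie in $B(x_i,\Delta_{i-1})$. So there are at most $\theta^{p_i}/\beta_i\le2^{p_{i+2}-p_i+1}$ near nodes. Hence there are at most $2^{2P+m}$ ways to choose a near node $v_i$ for every $i$.

Fix one such choice. Let $Y_t$ be the number of $i$ with $t\in I_i$ and $h_t(v_i)\ne h_t(x_i)$. The $Y_t$ are independent and at most $W$. By Lemma 2.5(1), $\Pr[Y_t>0]\le100W\eta$. Therefore
$$\mathbb E\,q^{Y_t}\le1+100W\eta\,q^W\le2.$$
Since $\sum_ie_i(v_i)=\sum_{t\le P}Y_t$, summing over all choices gives $\mathbb E\,q^{\sum_i\tau_i}\le2^{3P+m}$. Markov's inequality completes the proof. ∎

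The next claim is where the main string is used. Its proof is in Section 2.5.2.

CLAIM 2.10. *With probability at least $1-2^{-K}$,*
$$\sum_i\log|\mathcal C_i|\le\sum_i\tau_i\log q+4P+K+m\log(2/\eta).$$

CLAIM 2.11. *With probability at least $1-2^{-K}$,*
$$\sum_i\ell_i\le32\sum_i\lceil\log|\mathcal C_i|\rceil+64(2m+K).$$

*Proof.* Condition on all main strings, which fixes the sets $\mathcal C_i$. By Claim 1.2, a check bit separates $x_i$ from a near candidate with probability at most $9\eta\le1/8$. It separates $x_i$ from a far candidate with probability at least $1/2-\eta\ge3/8$. Hoeffding's inequality and a union bound give
$$\Pr[\ell_i>\ell]\le|\mathcal C_i|\,2^{-\ell/32}.$$
In particular, $\ell_i$ is almost surely finite.

Let $G_i$ be the least integer $j\ge0$ with $\ell_i\le32\lceil\log|\mathcal C_i|\rceil+64j$. Then $\Pr[G_i>j]\le4^{-j}$, so
$$\mathbb E\,2^{G_i}=1+\sum_{j\ge0}2^j\Pr[G_i>j]\le3.$$
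Under the conditioning the $G_i$ are independent. By Markov's inequality, $\sum_iG_i\le2m+K$ with probability at least $1-2^{-K}$. ∎

When the three claims hold, $\sum_i|T_i|=O(K+m\log(1/\eta))$ with a universal constant. This is the bound required for $z$. The weights on each level sum to at most 1, so the probability that some claim fails for some node is at most
$$3\sum_{m\ge1}\ \sum_{z\in N_{m+2}}w(z)\,2^{-m-2}\le\frac34.$$
This proves Lemma 2.8. ∎

#### 2.5.2 Proof of Claim 2.10

Reveal the randomness of the positions $t=1,2,\dots$ in order. Fix $i$. For $v\in V_i$ and $p_{i-W}\le t\le p_{i-1}$, define
$$\nu_t(v)=q^{-|\{t'\in I_i\,:\,t'\le t,\ h_{t'}(v)\ne h_{t'}(x_i)\}|},\qquad Z_t=\sum_{v\in V_i}\nu_t(v).$$
The sequence $Z_t$ is nonincreasing. Call a position $t\in I_i$ *wasted for $i$* if
$$Z_{t-1}>\frac{\theta^t}{\eta\beta_i}\qquad\text{and}\qquad Z_t>\theta Z_{t-1}.$$
Let $\omega_i$ be the number of positions wasted for $i$.

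*Few wasted positions imply few candidates.* We claim that
$$Z_t\le2^{\omega}\cdot\frac{\theta^t}{\eta\beta_i}, \tag{3}$$
where $\omega$ counts the wasted positions up to $t$.

For the base case, the balls $B(v,\Delta_i)$, $v\in V_i$, lie in a set of measure at most $\theta^{p_{i-W}}$. This set is $B(x_{i-W},\Delta_{i-W-1})$ if $i\ge W$, and $X$ otherwise. So $|V_i|\le\theta^{p_{i-W}}/\beta_i$, which gives (3) at $t=p_{i-W}$.

If $t$ is not wasted, then either $Z_t\le Z_{t-1}\le\theta^t/(\eta\beta_i)$ or $Z_t\le\theta Z_{t-1}$. If $t$ is wasted, then $Z_t\le Z_{t-1}\le2\theta Z_{t-1}$. This proves (3) by induction.

At $t=p_{i-1}$, every candidate contributes at least $q^{-\tau_i}$ to $Z_t$. Hence
$$\log|\mathcal C_i|\le\tau_i\log q+\omega_i+(p_{i+2}-p_{i-1})+\log(2/\eta). \tag{4}$$

*Positions are rarely wasted.* Let $t\in I_i$, condition on the positions before $t$, and suppose $Z:=Z_{t-1}>\theta^t/(\eta\beta_i)$. Put
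$$S=\sum_{v\in V_i}\nu_{t-1}(v)\,h_t(v).$$

Fix $v\in V_i$. Since $t\le p(v)$, we have $\rho_t(v)\ge\Delta_{i-1}$. If $v'\in V_i$ and $d(v,v')<\rho_t(v)/2$, then $B(v',\Delta_i)\subseteq B(v,\frac34\rho_t(v))$, and the latter ball has measure at most $\theta^t$. So there are at most $\theta^t/\beta_i<\eta Z$ such nodes $v'$. Lemma 2.5(2) applies to all other $v'$. As $\nu_{t-1}\le1$, we get
$$\mathbb E\,S^2\le\eta Z^2+16\eta Z^2=17\eta Z^2.$$

Now
$$Z_t=\frac{1+1/q}2\,Z+\frac{1-1/q}2\,h_t(x_i)\,S,$$
so $Z_t\le\theta Z$ whenever $|S|\le Z/q$. By Chebyshev's inequality, $t$ is wasted for $i$ with conditional probability at most $17\eta q^2$.

Let $Y_t\le W$ be the number of $i\le m$ for which $t$ is wasted. Conditioned on the earlier positions,
$$\mathbb E\,2^{Y_t}\le1+2^W\cdot17W\eta q^2\le2.$$
Therefore $\mathbb E\,2^{\sum_i\omega_i}\le2^P$, and $\sum_i\omega_i\le P+K$ with probability at least $1-2^{-K}$. Summing (4) and using $\sum_i(p_{i+2}-p_{i-1})\le3P$ proves the claim. ∎

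## 3 Encoding Doubling and General Metrics

A decoder can undo a snowflake by squaring its output. So the following known embeddings [21, 13, 18] suffice. We include the short argument for (b).

LEMMA 3.1. *In each case of Theorem 1.1 there is a map $F$ from $X$ to Hilbert space with*
$$d(x,y)/\alpha\le\|F(x)-F(y)\|^2\le d(x,y),$$
*where $\alpha=1$ in case (a), and $\alpha$ is a universal multiple of $k$ in case (b).*

*Proof.* Case (a) is Schoenberg's theorem that these metrics have negative type [21].

For (b), embeddability into Hilbert space with given bounds is determined by finite subsets. A finite $Y\subseteq X$ has doubling dimension at most $2k$. We use the padded partitions of [13] (see also [2, Lemma 2.7]). For a universal $c\in(0,1]$ and each integer $j$ with $2^j<\mathrm{diam}(Y)$, there is a random partition $P$ of $Y$ into clusters of diameter at most $2^j$, such that for every $x$,
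$$\Pr[B_Y(x,c2^j/k)\subseteq P(x)]\ge1/2.$$

Give the clusters independent random signs $\varepsilon(\cdot)$, and set
$$\phi_j(x)=\varepsilon(P(x))\min\{k\,d(x,Y\setminus P(x)),\,2^j\}.$$
Always $|\phi_j(x)-\phi_j(y)|\le2\min\{k\,d(x,y),2^j\}$. If $d(x,y)>2^j$, the two points are in different clusters, and $\mathbb E|\phi_j(x)-\phi_j(y)|^2\ge c^24^j/2$. So the squared distances of $\bigoplus_j2^{-j/2}\phi_j$ lie between $c^2d(x,y)/4$ and $16k\,d(x,y)$. Rescaling gives $F$. ∎

*Proof of Theorem 1.1.* The set $F(X)$ is compact and has diameter at most 1. Apply Theorem 2.1 to it with the image of $\mu$, and let $f_r(x)$ be the code of $F(x)$ at resolution $\sqrt r$. The ball of radius $\sqrt r$ around $F(x)$ contains $F(B(x,r))$, so (1) holds. Square the output of the decoder and multiply it by $\alpha$. The result lies between $d(x,y)$ and $\alpha R^6\max\{d(x,y),r\}$. ∎

*Proof of Theorem 1.2.* Let $\mu_j$ be uniform on the centers of an optimal cover by balls of radius $2^{-j}$, and let $\mu=\sum_{j\ge1}\mu_j/(j(j+1))$. For $r<1$ and $j=\lceil\log(1/r)\rceil$, every $x$ satisfies
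$$\mu(B(x,r))\ge\frac1{j(j+1)N(2^{-j})}.$$
By (1) the rate is at most $(1+\delta)s+\delta$, which is at most $s+\epsilon$ for small $\delta$. The lower bound follows from Proposition 4.1 below. ∎

*Proof of Theorem 1.3.* In (b) we may assume $1\le k\le\log n$. For (a) and (b), divide the distances by $\Phi$ and apply Theorem 1.1 with the uniform measure and parameter $\delta/2$. Let $A=O_\delta(\log n)$ be the resulting distortion bound, and take $r=1/(2A\Phi)$. The labels have at most
$$(1+\delta/2)\log n+(\delta/2)\log(2A\Phi)\le\log n+\delta\log(n\Phi)+O_\delta(1)$$
bits. After scaling back, distinct points have stretch at most $A$, and their estimate is at least 1. The estimate for $x=y$ is at most $1/2$, so the decoder can replace it by 0.

For (c), we use the theorem of [1] that every $n$-point metric has a non-contractive embedding into Hilbert space with distortion $O(\log n)$ and average distortion $O(1)$. The image has nonzero distances in $[1,O(\Phi\log n)]$. Apply (a) to it with parameter $\delta/2$. ∎

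## 4 Lower Bounds

The bound on the length is the usual converse from source coding.

PROPOSITION 4.1. *Consider a code with distortion $D$ under any decoder, and fix $r$. If all the strings $f_r(x)$ have at most $L$ bits, then $N(Dr)<2^{L+1}$. Moreover, for every Borel probability measure $\mu$ and every $t>0$, all $x$ outside a set of measure at most $2^{-t}$ satisfy*
$$|f_r(x)|+2\log(|f_r(x)|+2)\ge\log\frac1{\mu(B(x,Dr))}-t.$$

*Proof.* If $f_r(x)=f_r(y)$, then $d(x,y)\le\mathsf{Dec}(f_r(x),f_r(x))\le Dr$. This gives the first statement. The points that violate the inequality and share a given string of length $\ell$ lie in one ball of measure at most $2^{-t-\ell}(\ell+2)^{-2}$. Summing over all strings gives at most $2^{-t}$. ∎

For Theorem 1.4(a) we bound the overlap between the label sets of different instances, a method used for trees in [5, 11].

*Proof of Theorem 1.4(a).* Let $B=\lceil D\rceil+1$ and $n=B^h$. For $s\in\{0,1\}^h$, let $X_s$ be $\{1,\dots,B\}^h$ with
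$$d_s(x,y)=B^{2(h-j)+s_j},$$
where $j$ is the first coordinate in which $x$ and $y$ differ. This is a finite ultrametric, hence Euclidean, and its nonzero distances lie in $[1,n^2]$. Since $D<B$, two labels determine the distance exactly.

Let $A_s$ be the set of the $n$ labels of $X_s$. Consider the points of $X_s$ whose labels lie in $A_s\cap A_{s'}$. Each distance between them also occurs in $X_{s'}$. So any two of them first differ at a coordinate $j$ with $s_j=s'_j$. It follows that
$$|A_s\cap A_{s'}|\le B^{|\{j\,:\,s_j=s'_j\}|}.$$
For independent uniform $s,s'$ this gives $\mathbb E|A_s\cap A_{s'}|\le((B+1)/2)^h\le(3/4)^hn$.

Let $M=|\bigcup_sA_s|$. By the Cauchy–Schwarz inequality,
$$n^2=\Big(\sum_a\Pr[a\in A_s]\Big)^2\le M\sum_a\Pr[a\in A_s]^2\le M(3/4)^hn.$$
Thus $M\ge(4/3)^hn$, and some label has at least $\log n+\log(4/3)\cdot\log n/\log B-1$ bits. ∎

Taking $\Phi=n^2$ shows that the stretch in Theorem 1.3(a), and hence the distortion in Theorem 1.1(a), must be $2^{\Omega(1/\delta)}$ as $\delta\to0$.

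Part (b) is a standard counting argument (compare [12, 24]).

*Proof of Theorem 1.4(b).* Let $h=\lfloor n/2\rfloor$, and assume the stretch $D$ is less than $n$. Join two fixed disjoint sets of $h$ points by 8 perfect matchings, and truncate the graph distance at $n$. There are $(h!)^8$ sequences of matchings.

Given the labels, each neighbor of $x$ is among the points whose estimated distance from $x$ is at most $D$. There are at most $8^{D+1}$ such points. Each label has at most $2n^2$ possible values. Therefore
$$(h!)^8\le(2n^2)^n\cdot8^{(D+1)8h}.$$
Taking logarithms gives $D\ge\frac16\log n-O(1)$. ∎

## 5 Conclusion

For compact doubling metrics and compact subsets of Hilbert space or $L_1$, approximate distances add an arbitrarily small amount to the rate needed for naming the points. The best distortion at overhead $\delta$ in Hilbert space lies between $2^{\Omega(1/\delta)}$ and $2^{O(\delta^{-4}\log(1/\delta))}$, and we do not know the correct exponent. For general metrics of polynomial aspect ratio, we leave open whether stretch $O(\log n)$ with an absolute constant is compatible with labels of $(1+o(1))\log n$ bits. It would also be interesting to know how many more bits are needed at logarithmic distortion if the decoder must itself be a metric.
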